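# Failure Probability of Reward-Inaction Automata in N Person Zero-Sum Games with Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the probability $F$ that linear reward-inaction automata fail to learn a pure saddle point of an $N$ person zero-sum game. Payoffs lie in $(-1,1)$, ties are allowed, and the initial probabilities are fixed and positive. When the learning parameters are of a common small order $\beta$, every game with a saddle point falls into one of three types, which can be read from the payoff matrix. In these types, respectively, $F=e^{-\Theta(1/\beta)}$, $F=e^{-\Theta(1/\sqrt\beta)}$ and $F\ge c\sqrt\beta$. The last order is attained in a three person game. For the second type with equal parameters, the exact constant in the exponent is found. For two players, $F\to0$ if and only if every optimal mixed strategy is a mixture of optimal pure strategies. For strict saddle points, a sharp worst-case threshold is also obtained for the disparity between the players' parameters.

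## 1. Introduction

A linear reward-inaction ($L_{R-I}$) automaton with a constant parameter eventually settles on one action, which may be a wrong one. For a single automaton, the probability of this event was estimated by Norman [2] and by Lakshmivarahan and Thathachar [3]; see also [4]. Lakshmivarahan and Narendra [5] studied $\varepsilon$-optimality in two person zero-sum games with a saddle point.

Okamura, Kanaoka, Okada and Tomita [1] introduced a saddle point for three person zero-sum games. Their main theorem states that automata with a suitable common parameter converge to it with positive probability. Their argument uses the product of the probabilities of the saddle strategies.

Later work relates automata games to the replicator equation, for which strict equilibria are locally stable [6, 7]. Oyarzun and Ruf [8] prove convergence with high probability for small steps when a performance measure $x$ has drift bounded below by a suitable multiple of $x(1-x)$. For regularized learning, Boone and Mertikopoulos [9] show that the stable attracting faces are those closed under better replies. With ties, however, the set of saddle points need not satisfy any of these conditions. To my knowledge, the size of the failure probability has not been determined in that case.

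This paper treats any number of players and any pattern of ties, for payoffs in $(-1,1)$ and fixed positive initial probabilities.

* Theorem 1 gives the three regimes stated in the abstract, for comparable parameters. It also covers the equilibrium point $E_I$ of [1], and $E_{II}$ and $E_{III}$ when their defining inequalities are strict.
* Theorem 2 gives the exact exponent of the second regime, for zero-sum games and equal parameters.
* Theorem 3 decides, for comparable parameters, which two person zero-sum games with a saddle point are learned with probability tending to one.
* Theorem 4 shows how unequal the parameters may be.

The exponential upper bound in the first regime combines a weighted form of the product in [1] with the exponential supermartingales of [2, 3]. The main contributions are the other two regimes and Theorems 2–4. The second regime arises because chance moves the automata along the set of saddle points until a discarded strategy becomes harmless. Such drift is familiar in evolutionary games [10, 11]. Its cost here is a distance of the kind introduced by Agmon [12].

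Sections 2 and 3 describe the automata and the game. Section 4 defines the solutions and gives the theorems, and Section 5 gives examples. Theorem 2 is proved in the Appendix.

## 2. Formulation of Learning Automaton

The automaton $A_l$ has a finite set $Y_l$ of strategies and a probability vector $P_l(t)$ on $Y_l$. At instant $t$ it draws $a_l(t)$ from $P_l(t)$ and receives $R_l(t)=1$ (reward) or $R_l(t)=0$ (penalty). The $L_{R-I}$ scheme is

$$P_l(t+1)=P_l(t)+\beta_lR_l(t)\,\bigl(e_{a_l(t)}-P_l(t)\bigr),\qquad 0<\beta_l\le \tfrac12, \tag{1}$$

where $e_i$ is the unit vector of strategy $i$.

The sets $Y_l$ are taken to be disjoint, so the probability of strategy $i$ can be written $p_i$. All initial probabilities are positive. We put
$$\beta=\max_l\beta_l,\qquad \rho=\beta/\min_l\beta_l,\qquad h=\sqrt\beta .$$

## 3. N Person Game of Automata

A play is an element $a$ of $Y=Y_1\times\dots\times Y_N$, where $N\ge2$. It gives $A_l$ the payoff $M^l(a)\in(-1,1)$. The game is zero-sum if $\sum_lM^l\equiv0$.

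The automata choose independently. Given the play, the environment rewards them independently with probabilities $u^l(a)=(1+M^l(a))/2$. Fix $\mu>0$ with $\mu\le u^l\le1-\mu$ for all $l$. Functions of plays are extended multilinearly to mixed strategies. A *box* is a nonempty product $B=\prod B_l\subset Y$.

The state is $P=(P_1,\dots,P_N)$. A prime marks the value after one step, and $\Delta V=V'-V$. We write $E$ for the one-step conditional expectation and $\mathbf E$ for the full expectation.

**(Lemma 1)** Let $B$ be a box, $x_l=P_l(B_l)$ and $\kappa_l=1/(\mu\beta_l)$. Start from the state $P$.

1. All plays lie in $B$ with probability at least $\Phi=\prod_lx_l^{\kappa_l}$.
2. Almost surely one play $a(\infty)$ is eventually repeated forever, and $P(t)$ converges to it.
3. If $b\in B_k$ and the restriction of $u^k$ to $B$ does not depend on $a_k$, then $\Pr(a_k(\infty)=b)\ge p_b\Phi$.

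*proof.* Given $a\in B$, Bernoulli's inequality yields
$$E[(x_l')^{\kappa_l}\mid a]\ge x_l^{\kappa_l}\Bigl(1+\frac{1-x_l}{x_l}\Bigr)=x_l^{\kappa_l-1}.$$
Hence $E[\Phi';a\in B]\ge\Phi$. Since $\Phi\le1$, iteration proves 1.

By 1, from any state a most probable play is repeated forever with probability at least $\prod|Y_l|^{-\kappa_l}$. Lévy's zero-one law gives the first assertion of 2. The second follows because every player is rewarded infinitely often.

For 3, condition on $a_{-k}\in B_{-k}$ and on the event $a_k\in B_k$. Then $R_k$ is independent of $a_k$, and the mean of $p_b'$ given $R_k$ is $x_k'p_b/x_k$. Integrating out the other rewards first, as above, we get $E[\Phi'p_b'/x_k']\ge\Phi p_b/x_k$. Since $p_b\Phi\le\Phi p_b/x_k\le p_b$, it follows that $\mathbf Ep_b(t)\ge p_b\Phi$ for all $t$. Let $t\to\infty$. Q.E.D.

Part 1 extends a bound of [4], and part 2 is of a known kind [7]. By part 1, *every* play is the limit with positive probability. The size of that probability is therefore the real question.

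## 4. Collective Behavior of Automata

### SOLUTION SETS

**(Definition 1) Saddle point.** A play $s$ of a zero-sum game is a saddle point if $M^l(s_l,a_{-l})\ge M^l(s)$ for all $l$ and $a$.

For $N=3$ this is the notion of [1], with ties allowed.

**(Definition 2) Solution set.** A box $S$, in a game which need not be zero-sum, is a solution set with weights $w_l\ge1$ if

$$H(s,a):=\sum_lw_l\{u^l(s_l,a_{-l})-u^l(a)\}\ge0\qquad(s\in S,\ a\in Y). \tag{2}$$

This is a weighted Minty inequality, related to the variational stability of [13].

**(Proposition 1)**

1. The saddle points of a zero-sum game, if there are any, form a solution set with $w_l=1$. Each $u^l$ has a constant value $\bar u_l$ on this set.
2. If every player has a weakly dominant strategy, the plays consisting of such strategies form a solution set.
3. Suppose that each $s_l$ is strictly dominant once $A_1,\dots,A_{l-1}$ are fixed at $s_1,\dots,s_{l-1}$. Then $\{s\}$ is a solution set.

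*proof.* Let $v_l=\max_{a_l}\min_{a_{-l}}M^l(a)$. A play of maximin strategies pays each $A_l$ at least $v_l$, so $\sum v_l\le0$. At a saddle point, $M^l(s)=\min_{a_{-l}}M^l(s_l,a_{-l})\le v_l$. Summing shows that $\sum v_l=0$ and that each $s_l$ is maximin. Every play of maximin strategies then pays exactly $(v_l)$, and so is a saddle point. Summing the inequalities of Definition 1 gives (2).

In case 2, every term of (2) is nonnegative.

In case 3, let $\delta_0\in(0,1)$ be a lower bound for the margins of dominance in $u$, and take $w_l=(N/\delta_0)^{N-l}$. Let $l$ be the first index with $a_l\ne s_l$. The earlier terms of (2) vanish, and the $l$th term outweighs all later ones. Q.E.D.

From now on $S\ne Y$ is a solution set, $w=\sum w_l$, and
$$F=\Pr(a(\infty)\notin S).$$
A strategy $b\in Y_l\setminus S_l$ is called *outside*. Its loss at $s\in S$ is

$$g_b(s)=u^l(s)-u^l(b,s_{-l}). \tag{3}$$

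Taking $a=(b,s_{-l})$ in (2) shows that $g_b\ge0$. We call $b$ *neutral* if $g_b\equiv0$ on $S$.

**(Definition 3) Types.** The set $S$ is of type I if $g_b(s)>0$ for all outside $b$ and all $s\in S$. It is of type III if some outside strategy is neutral. Otherwise it is of type II.

### BASIC ESTIMATES

For a box $B\subset S$ put $x_l=P_l(B_l)$, $z_l=P_l(\cdot\mid B_l)$, $\omega_l=w_l\beta/\beta_l$, and

$$L_B=\sum_l\omega_l\log\frac1{x_l},\qquad Q_B=\sum_lw_l\frac{1-x_l}{x_l},\qquad \xi_l=R_l\Bigl(\frac{1\{a_l\in B_l\}}{x_l}-1\Bigr). \tag{4}$$

Then $-1\le\xi_l\le1/x_l$, and

$$x_l'=x_l(1+\beta_l\xi_l),\qquad E\xi_l^2\le\frac{1-x_l}{x_l},\qquad \sum_lw_lE\xi_l=H(z,P)\ge0. \tag{5}$$

For $y\ge-\frac12$ we have $\log(1+y)\ge y-y^2$ and $|\log(1+y)|\le\sqrt2|y|$. Together with the concavity of the logarithm, these give

$$-\Delta L_B\ge\Xi:=\sum_lw_l\log(1+\beta\xi_l),\qquad E\Xi\ge\beta\sum_lw_lE\xi_l-\beta^2Q_B, \tag{6}$$

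$$|\Delta L_B|\le2w\beta e^{L_B},\qquad L_B/\rho\le Q_B\le we^{L_B}. \tag{7}$$

When no box is named, $B=S$, and we write $L$ and $Q$. We also write $L_s=L_{\{s\}}$. Let $m$ be the total probability of the outside strategies, so that $m\le L$.

Expand $H(z,P)$ using $P_l=x_lz_l+\sum_bp_be_b$. All terms are nonnegative by (2). Keeping those with exactly one outside strategy gives

$$H(z,P)\ge e^{-L}\sum_l\sum_{b\in Y_l\setminus S_l}w_l\,g_b(z)\,p_b/x_l. \tag{8}$$

The laws of the play under $P$ and under $z$ differ by at most $m$ in total variation. Hence, for an outside strategy $b$ of $A_l$,

$$\bigl|E\Delta p_b+\beta_lp_bg_b(z)\bigr|\le2\beta_lp_bm. \tag{9}$$

Let $p_D$ be the total probability of a set $D$ of strategies, and $I_D$ the number of players choosing in $D$. Since $|\Delta p_D|\le\beta(I_D+p_D)$, for disjoint $D,D'$ we have

$$E(\Delta p_D)^2\le C\beta^2p_D,\qquad E|\Delta p_D\,\Delta p_{D'}|\le4\beta^2p_Dp_{D'}. \tag{10}$$

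Here and below, $c$ and $C$ are positive constants which may change from line to line. They may depend on the game, on $P(0)$, on a bound for $\rho$ when one is assumed, and on constants already fixed. They never depend on $\beta$.

Lemma 1 gives, from any state,

$$F\le L/(\mu\beta). \tag{11}$$

The lower bounds use a *modified environment*. It lowers by $\theta\in[0,\mu/2]$ the reward probability of each player who chooses in a given set $D$, where $\theta$ may depend on the past. A tilde marks its probabilities and expectations. The second moment bounds in (5) and (10), as well as (6) and (7), remain valid. The relative entropy of one modified step with respect to an original step is at most $2p_D\theta^2/\mu$.

If a law $\widetilde{\Pr}$ has relative entropy at most $\mathcal K$ with respect to $\Pr$, the standard entropy inequality gives, for any event $\mathcal A$ with $\widetilde{\Pr}(\mathcal A)>0$,

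$$\Pr(\mathcal A)\ge\exp\{-(\mathcal K+\log2)/\widetilde{\Pr}(\mathcal A)\}. \tag{12}$$

**(Lemma 2)** Let $\Lambda\ge1+\max_{s\in S}L_s(0)$ and $K_0=2we^\Lambda$. Let $\tau$ be the first time at which $L_s>\Lambda$ for some $s\in S$. For all parameters and all $n\ge1$,
$$\Pr(\tau\le n)\le2|S|\exp\{-1/(8nK_0^2\beta^2)\}.$$
This also holds in a modified environment in which $D$ consists of outside strategies. Before $\tau$ we have $L\le\Lambda$ and $g_b(z)\ge e^{-\Lambda}\max_sg_b(s)$.

*proof.* Apply (5)–(7) to $B=\{s\}$. The modification only increases $E\xi_l$. Before $\tau$, the increments of $L_s$ are bounded by $K_0\beta$, and its drift is at most $K_0\beta^2/2$. If $nK_0\beta^2\le1$, the martingale part must exceed $1/2$ for $L_s$ to exceed $\Lambda$, and the maximal Azuma inequality applies. Otherwise the asserted bound exceeds one.

The last statement follows from $L\le L_s$ and $\prod_lp_{s_l}\ge e^{-L_s}$. Q.E.D.

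**(Lemma 3)** Let $\rho$ be bounded and $\Lambda$ fixed. For a box $B\subset S$, let $D$ consist of the strategies not used in $B$. Take $\theta=\alpha/\sqrt{L_B}$, where $\alpha\ge2\sqrt\Lambda e^\Lambda\beta$. At states with $L_B\le\Lambda$ and $\theta\le\mu/2$,
$$\tilde E\Delta L_B\le-\beta H(z,P),\qquad \tilde E\Delta\sqrt{L_B}\le-c\alpha\beta,$$
with $c$ independent of $\alpha$. The relative entropy of the step is at most $2\alpha^2/\mu$.

*proof.* We have $\tilde E\xi_l=E\xi_l+\theta(1-x_l)$, $x_l\ge e^{-\Lambda}$ and $\theta e^{-\Lambda}\ge2\beta$. Thus (6) gives
$$\tilde E\Delta L_B\le-\beta H(z,P)-\tfrac12\beta\theta e^{-\Lambda}Q_B.$$
Now use $Q_B\ge L_B/\rho$, the concavity of the square root, and $p_D\le L_B$. Q.E.D.

**(Lemma 4)** Let $\rho$ be bounded and $\ell_0$ fixed. Suppose that $b$ is outside and $g_b=0$ on a box $B\subset S$. For small $\beta$, uniformly over starting states with $L_B\le\ell_0$,
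$$F\ge p_b\exp\{-C\sqrt{L_B/\beta}-C\beta^{-1/3}\}.$$

*proof.* Part 3 of Lemma 1, applied to $B$ with $b$ adjoined, gives $F\ge p_be^{-L_B/(\mu\beta)}$. This suffices when $L_B\le\beta^{2/3}$.

Otherwise let $\ell$ be the starting value of $L_B$. Use Lemma 3 with $\alpha=h$ and $\Lambda=16\ell_0$ until $L_B$ leaves $(\beta^{2/3},16\ell]$. Here $\theta\le\beta^{1/6}$. Since $\sqrt{L_B}$ is a supermartingale, the upper exit has probability at most $1/4$. The mean exit time is at most $C\sqrt\ell\,\beta^{-3/2}$.

So, with modified probability at least $1/2$, the lower exit occurs within $n=\lceil4C\sqrt\ell\,\beta^{-3/2}\rceil$ steps. By (12), the original probability of this event is at least $\frac14e^{-4n\beta/\mu}$. In $n$ steps, $p_b$ keeps at least the fraction $(1-\beta)^n\ge e^{-2n\beta}$ of its value. Apply the first bound at the exit. Q.E.D.

### THE THREE REGIMES

**(Theorem 1)** Let $S\neq Y$ be a solution set, for example the set of saddle points of an $N$ person zero-sum game. Fix $P(0)$ and a bound for $\rho$. For all small $\beta$,

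$$\begin{aligned}
e^{-C/\beta}&\le F\le e^{-c/\beta}&&\text{in type I},\\
e^{-C/\sqrt\beta}&\le F\le e^{-c/\sqrt\beta}&&\text{in type II},\\
c\sqrt\beta&\le F&&\text{in type III}.
\end{aligned}$$

In type I, with $\delta=\min_{b,s}g_b(s)$, the following holds for all $\beta_l\le1/2$, without a bound on $\rho$:

$$F\le2\exp\Bigl\{-\frac{\delta}{4w\beta}\prod_lx_l(0)^{w_l\beta/\beta_l}\Bigr\}. \tag{13}$$

*proof.* **Type I.** The lower bound is part 1 of Lemma 1 for a single play not in $S$.

For (13), put $Z=e^{-L}$ and $\lambda=\delta/(4w\beta)$. By (5), (6) and (8),
$$\Delta Z\ge Z\Xi,\qquad E\Xi\ge\beta Q(\delta Z-\beta),\qquad E\Xi^2\le2w\beta^2Q,\qquad \lambda Z\Xi\ge-1.$$
Since $e^{-y}\le1-y+y^2$ for $y\ge-1$,
$$Ee^{-\lambda\Delta Z}\le1-\lambda\beta ZQ\,(\delta Z/2-\beta).$$
Thus $e^{-\lambda Z}$ is a supermartingale until $Z<2\beta/\delta$. On failure $Z\to0$, so optional stopping gives $F\le\exp\{2\lambda\beta/\delta-\lambda Z(0)\}$. This proves (13).

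**Type II.** Some $g_b(s)$ vanishes, and Lemma 4 with $B=\{s\}$ gives the lower bound.

For the upper bound, take $\Lambda$ and $\tau$ from Lemma 2, and put $\delta_1=\frac12e^{-2\Lambda}\min_b\max_sg_b(s)>0$. Before $\tau$, (8) gives $H(z,P)\ge2\delta_1Q$. If $\beta\le\delta_1$, then (6) and (7) give $E\Delta L\le-\delta_1\beta L/\rho$. Apply (11) at time $n=\lceil\beta^{-3/2}\rceil$ on the event $\tau>n$. We obtain

$$F\le2|S|\exp\Bigl\{-\frac1{16K_0^2h}\Bigr\}+\frac\Lambda{\mu\beta}\exp\Bigl\{-\frac{\delta_1}{\rho h}\Bigr\}. \tag{14}$$

For bounded $\rho$, $\Lambda$ can be taken constant, and the upper bound follows.

**Type III.** Let $X$ be the total probability of the neutral strategies, $W=m-X$ and $G=W/X$. Before $\tau$, (8) gives $H(z,P)\ge cW$. Also $X'\ge X/2$, and
$$\Delta G=\frac{\Delta W-G\Delta X}{X}-\frac{(\Delta W-G\Delta X)\Delta X}{XX'}.$$
Modify the environment with $D$ the set of all outside strategies, allowing $\theta=0$. Before $\tau$, (9) gives
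$$\tilde E\Delta W\le\beta W(-c+2m),\qquad \tilde E\Delta X\ge-\beta X(2m+\theta).$$
By (10), the second term of $\Delta G$ has mean absolute value at most $C\beta^2G/X$. By concavity, and since $G/(1+G)=W/m$,

$$\tilde E\Delta\log(1+G)\le\beta\frac Wm\Bigl\{-c+C\Bigl(m+\theta+\frac\beta X\Bigr)\Bigr\}. \tag{15}$$

We now steer the process in two stages, each of bounded relative entropy.

*First stage.* Let $\sigma$ be the first time at which $X\le h$. Put $n=\lfloor\varepsilon/\beta^2\rfloor$, with $\varepsilon$ so small that the bound of Lemma 2 is at most $1/8$. Use Lemma 3 with $B=S$ and $\alpha=K\beta$ until $\sigma\wedge\tau\wedge n$. For a large constant $K$,
$$\widetilde{\Pr}(\sigma\wedge\tau>n)\le\frac{\sqrt\Lambda}{cK\beta^2n}\le\frac18.$$
During this stage $\theta\le K\beta^{3/4}$ and $\beta/X\le h$. So the right side of (15) is at most $C\beta W$, while $\tilde E\Delta L\le-c\beta W$. Hence $\log(1+G)+CL$ is a nonnegative supermartingale for a suitable $C$. With probability at least $3/4$, it ends at no more than four times its initial value.

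The total relative entropy is at most $2K^2\varepsilon/\mu$. By (12), with probability at least $c$ the original process reaches a state with
$$h/2\le X\le h,\qquad m\le C_1h.$$

*Second stage.* Restart from such a state, and choose a neutral $b$ with $c_1h\le p_b\le h$. Let $D$ consist of all other outside strategies, and put $r=p_D$. Take $\theta=K\beta^{3/4}/\sqrt r$ with a new constant $K$. Stop when $r\le\beta$, when $r>64C_1h$, or when $p_b$ has changed by more than half of its starting value.

Until then $m\le Ch$ and $cKh\le\theta\le K\beta^{1/4}$. For large $K$ and small $\beta$, (9) gives
$$\tilde E\Delta r\le2\beta mr-\theta\sum_l\beta_lP_l(D)(1-P_l(D))\le-c\beta\theta r.$$
Hence $\tilde E\Delta\sqrt r\le-cK\beta^{7/4}$. The upper exit of $r$ has probability at most $1/8$. The probability of no stop within $n=\lceil C\beta^{-3/2}/K\rceil$ steps is also at most $1/8$.

Since $b$ is neutral, $|\tilde E\Delta p_b|\le\beta p_b(2m+\theta r)\le C\beta^2$, and (10) gives $\tilde E(\Delta p_b)^2\le C\beta^{5/2}$. The mean square displacement of the stopped $p_b$ at time $n$ is therefore at most
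$$C(n^2\beta^4+n\beta^{5/2})\le C\beta/K.$$
None of these constants depends on $K$. For large $K$, Chebyshev's inequality bounds the probability of the third exit by time $n$ by $1/8$.

The relative entropy is at most $2nK^2\beta^{3/2}/\mu$, which is bounded. So with probability at least $c$ the original process reaches a state with $r\le\beta$ and $p_b\ge c_1h/2$. There, part 3 of Lemma 1, applied to $S$ with $b$ adjoined, gives a failure probability of at least $\frac12c_1he^{-2\rho/\mu}$. Q.E.D.

### THE EXPONENT IN TYPE II

Let $S$ be the set of saddle points of a zero-sum game. Let $\Sigma$ be the set of states supported on $S$, and $\Sigma^\circ$ its relative interior. The replicator equation is

$$\dot p_i=p_i\{u^l(i,P_{-l})-u^l(P)\},\qquad i\in Y_l. \tag{16}$$

For $z\in\Sigma^\circ$ and an outside strategy $b$, define

$$\|v\|_z^2=\sum_l\sum_{i\in S_l}\frac{v_i^2}{\bar u_lz_i},\qquad d_b(z)=\inf_\gamma\int\sqrt{2g_b(\gamma)}\,\|\dot\gamma\|_\gamma\,dt. \tag{17}$$

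The infimum is over piecewise $C^1$ paths which start at $z$, stay in $\Sigma^\circ$ before their endpoint, and end at a zero of $g_b$ in $\Sigma$. It is infinite if $g_b$ has no zero.

**(Theorem 2)** Suppose that the set of saddle points of an $N$ person zero-sum game is of type II and that all $\beta_l=\beta$. Fix $P(0)$. The solution of (16) from $P(0)$ converges to a point $z^*\in\Sigma^\circ$, and
$$\lim_{\beta\to0}\sqrt\beta\,\log F=-d,\qquad d=\min_bd_b(z^*)\in(0,\infty).$$

The proof is given in the Appendix.

### TWO PLAYERS

**(Theorem 3)** Let $S\ne Y$ be the nonempty set of saddle points of a two person zero-sum game. Fix $P(0)$ and a bound for $\rho$. If every optimal mixed strategy of each player is a mixture of optimal pure strategies, then $F\le e^{-c/\sqrt\beta}$ for small $\beta$. Otherwise $F\ge c$ for small $\beta$.

*proof.* An outside strategy used by an optimal mixed strategy is a best reply to every optimal strategy of the opponent, so it is neutral. Conversely, by [14], a pure strategy which is a best reply to all optimal mixed strategies of the opponent is used by some optimal mixed strategy. So if all optimal strategies are supported on $S$, no outside strategy is neutral. Thus the condition says exactly that $S$ is not of type III. By Theorem 1, it remains to prove $F\ge c$ in type III.

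We keep the notation of that proof. For two players in a zero-sum game,
$$H(z,P)=\sum_bp_bg_b(z)\le W.$$
Since $\Delta L\ge-\beta(\xi_1+\xi_2)$, we have $E\Delta L\ge-\beta W$. Fix a small $\eta>0$, and let $\sigma$ now be the first time at which $X\le\eta$. For small $\beta$, before $\sigma\wedge\tau$,
$$E\Delta\log L\ge-\beta W/m-C\beta^2/\eta^2.$$
Before $\tau$ we also have $E\Delta L\le-c\beta W+C\beta^2$.

Combine these with (15) for $\theta=0$. There are constants $C_2\ge1$ and $C_3$, independent of $\eta$, such that
$$\Psi=-\log L+C_2\log(1+G)+C_3L$$
has drift at most $C\beta^2/\eta^2$ before $\sigma\wedge\tau$. Up to and including time $\tau$ we have $L\le Cm$, and hence $\Psi\ge\log(1/X)-C$.

With $n=\lfloor\eta^2/\beta^2\rfloor$, optional stopping gives $\Pr(\sigma\le\tau\wedge n)\le C/\log(1/\eta)$. By this and Lemma 2, we can fix $\eta$ so that $\Pr(\sigma\wedge\tau>n)\ge1/2$. The drift of $L$ gives $\mathbf E\sum_{t<\tau\wedge n}\beta W\le C$. Hence, with probability at least $1/4$, the process visits a state with $X>\eta$ and $W\le C\beta$.

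Restart there. Let $\widehat{\Pr}$ be the law under which each player samples from $P_l$ conditioned to avoid the outside strategies that are not neutral. Then $W$ never increases, and
$$\hat{\mathbf E}\sum_tW(t)\le C\beta\sum_t(1-\mu\beta/\rho)^t\le C.$$
Each step has relative entropy at most $2W$, so the total is bounded.

Put $V=e^{-L/(\omega_1+\omega_2)}$. The weighted arithmetic-geometric mean inequality gives
$$V'\le V\{1+\beta(\xi_1+\xi_2)/(\omega_1+\omega_2)\}.$$
We have $E|\xi_l|\le2$, and the excluded plays contribute at most $2W$ to $E|\xi_l|$. Thus $\hat E\xi_l=E\xi_l+O(W)$, and $\hat E\Delta V\le C\beta W$. On success $V\to1$, so
$$\widehat{\Pr}(a(\infty)\in S)\le e^{-\eta/(2\rho)}+C\beta.$$
This is bounded away from one, and (12) completes the proof. Q.E.D.

### UNEQUAL PARAMETERS

**(Theorem 4)** Fix $P(0)$, and consider a sequence of parameter vectors with $\beta\to0$.

1. If $\rho=o(\log(1/\beta))$, then $F\le\exp(-\beta^{-1/2+o(1)})$ for every solution set of type I or II.
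2. Suppose that all $|Y_l|\ge2$. Fix a play $s$, and put
$$\ell=\sum_l\frac\beta{\beta_l}\log\frac1{p_{s_l}(0)},\qquad \chi=\limsup\frac{\ell}{\log(1/\beta)}.$$
If $\chi<1$, then $F\to0$ in every zero-sum game whose set of saddle points is $\{s\}$ and is of type I. If $\chi>1$, there is such a game with $\limsup F=1$.

In particular, the condition on $\rho$ in part 1 is necessary if $F\to0$ is to hold for all such games and all initial states.

*proof.* In part 1 we can take $\Lambda=O(\rho)$, so $K_0$ and $1/\delta_1$ are $\beta^{-o(1)}$. Inequality (14), which also holds in type I, gives the claim. The case $\chi<1$ follows from (13).

Let $\chi>1$. After passing to a subsequence and renumbering, assume that $\beta_1=\beta$ and $\ell\ge(1+\varepsilon_0)\log(1/\beta)$ for some $\varepsilon_0>0$. Then $\ell$ and $\rho$ are of the same order and tend to infinity.

Put $I_l=1\{a_l\ne s_l\}$ and $q=1/(4N)$. For $0<\eta<q$, define
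$$u^l=\tfrac12-qI_1I_l-\eta(I_l-I_1)\quad(l\ge2),\qquad u^1=\tfrac N2-\sum_{l\ge2}u^l.$$
This game is zero-sum, and $s$ is a saddle point and a strict equilibrium. So $S=\{s\}$ is of type I. With $y_l=1-x_l$ and $y=\sum_{l\ge2}y_l$,
$$E\xi_1=-y_1\{qy-(N-1)\eta\},\qquad E\xi_l=y_l(qy_1+\eta)\quad(l\ge2).$$

Fix a small $\varepsilon>0$. Let $\nu$ be the first time at which $y\le\varepsilon$, or one of $y_1,x_2,\dots,x_N$ is below half of its initial value. It is finite by Lemma 1. Choose $\eta$ so small that, before $\nu$,
$$qy-(N-1)\eta\ge q\varepsilon/2,\qquad -E\xi_1\ge(1-\varepsilon)\sum_{l\ge2}E\xi_l.$$

Let $v$ be the $l$th of the variables $y_1,x_2,\dots,x_N$. Before $\nu$,
$$E\Delta v\ge c\beta_lv(1-v),\qquad E(\Delta v)^2\le\beta_l^2v(1-v).$$
Hence $\mathbf E\sum_{t<\nu}v(1-v)\le1/(c\beta_l)$, and the martingale part of $v$ has variance $O(\beta)$. It follows that $y(\nu)\le\varepsilon$ with probability tending to one. On this event,
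$$\beta\sum_{t<\nu}\sum_{l\ge2}\xi_l\ \ge\ \sum_{l\ge2}\omega_l\log\frac{x_l(\nu)}{x_l(0)}\ \ge\ \ell-2\varepsilon\rho-O(1).$$
For $l\ge2$, the martingale $\beta\sum_{t<\nu}(\xi_l-E\xi_l)$ has variance $O(\beta^2/\beta_l)=o(\ell^2)$. So, with probability tending to one, $\xi_l$ can be replaced by $E\xi_l$ here at a cost $o(\ell)$.

The process $x_1(t)\exp(-\beta\sum_{t'<t}E\xi_1)$ is a nonnegative supermartingale. With probability tending to one, it is at most $e^{\varepsilon\ell}$ at time $\nu$. Together these bounds give $x_1(\nu)\le e^{-(1-C_0\varepsilon)\ell}$, where $C_0$ depends only on $P(0)$. For small $\varepsilon$ this is $o(\beta)$. By part 1 of Lemma 1, $A_1$ then never chooses $s_1$ again, with probability tending to one. Q.E.D.

## 5. Examples

In this section every player has the strategies 1 and 2, and all parameters equal $\beta$. The saddle point game simulated in [1] is of type I, with $\delta=0.1$. The following games illustrate the other types.

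**(Example 1)** Let $N=2$ and $M^1(2,2)=-M^2(2,2)=-1/2$, with all other payoffs zero. The saddle points are $(1,1)$ and $(1,2)$, and the type is II.

Let $y$ and $q$ be the two players' probabilities of strategy 2, both initially $1/2$. Equation (16) conserves $(1-y)(1-q)$, so $q$ tends to $3/4$. Here $g_b=q/4$ and $\|\dot z\|_z^2=2\dot q^2/(q(1-q))$. Theorem 2 gives
$$d=\int_0^{3/4}\frac{dq}{\sqrt{1-q}}=1,\qquad F=\exp\{-(1+o(1))/\sqrt\beta\}.$$

**(Example 2)** Let $N=3$. When exactly two players choose 2, each of them pays $0.4$ to the third. Otherwise nothing is paid. The only saddle point is $(1,1,1)$, and the type is III.

Let $y_l$ be the probability of strategy 2, and start from $y_l=\varepsilon/6$ for a small fixed $\varepsilon$. We show that $F\le C\sqrt\beta$. Thus the bound for type III in Theorem 1 cannot be improved, and the alternative of Theorem 3 does not extend to three players.

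Direct calculation gives the following, and their symmetric versions:
$$E\Delta y_1=-0.2\beta y_1(1-y_1)(y_2+y_3),$$
$$E\Delta(y_1-y_2)=-0.2\beta(y_1-y_2)\{y_3(1-y_1-y_2)-y_1y_2\}.$$
Put $X=\sum y_l$, $V=\sum_{l<k}(y_l-y_k)^2$ and $\Phi=VX^{-1/2}$. Let $\nu$ be the first time at which $X\le h$, $X>\varepsilon$ or $V>\varepsilon^2X^2$. It is finite by Lemma 1. Since $X$ is a supermartingale, $F\le\mathbf EX(\nu)$.

Before $\nu$ we have $y_l=(1+O(\varepsilon))X/3$, so
$$\nabla\Phi\cdot E\Delta y=0.2\beta X\Phi\,\bigl(-\tfrac23+\tfrac13+O(\varepsilon)\bigr)\le0.$$
The Hessian of $\Phi$ is $O(X^{-1/2})$, so (10) gives $E\Delta\Phi\le C\beta^2X^{1/2}$. By convexity, $E\Delta X^{-1/2}\ge c\beta X^{1/2}$. Since $X\ge h/2$ up to time $\nu$,
$$\mathbf E\sum_{t<\nu}\beta^2X^{1/2}\le Ch^{3/2}.$$
Therefore both $\mathbf E\Phi(\nu)$ and the variance of the stopped martingale part of $X$ are $O(h^{3/2})$.

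The first exit contributes at most $h$ to $\mathbf EX(\nu)$. The second has probability $O(h^{3/2})$. At the third, $X^{3/2}\le\Phi/\varepsilon^2$, so its contribution is $O(h)$ by Jensen's inequality. Hence $F\le Ch$.

## 6. Conclusions

For comparable small parameters, the ties at the saddle points decide whether the failure probability is exponentially small in $1/\beta$, exponentially small in $1/\sqrt\beta$, or at least of order $\sqrt\beta$. In the first two cases learning still succeeds when the ratio of the parameters is $o(\log(1/\beta))$.

Two questions are not settled here.

1. Which games of type III with $N\ge3$ satisfy $F\to0$ from every positive initial state?
2. What is the exact constant in the exponent for type I?

## Appendix

### Proof of Theorem 2

**Reduction.** Along (16), $\dot L_B=-H(z,P)$ for every box $B\subset S$. So each $L_s$ is nonincreasing, and (7) and (8) give $\dot L\le-cL$. The vector field vanishes on $\Sigma$ and is therefore $O(m)$. Hence the solution converges to some $z^*\in\Sigma^\circ$.

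In type II every $g_b$ is positive on $\Sigma^\circ$, so $d>0$. The straight segment from $z$ to $\bar z$ has $\|\cdot\|$-length at most $C\sum_i|\sqrt{z_i}-\sqrt{\bar z_i}|$. Thus, whenever $g_b$ has a zero,

$$d_b(z)\le C\operatorname{dist}(z,\{g_b=0\})^{1/2}. \tag{A1}$$

In particular $d<\infty$.

The drift $E\Delta P$ is $\beta$ times the vector field, and $|\Delta P|\le C\beta$. Fix $T$. By the inequalities of Azuma and Gronwall, $P(\lfloor T/\beta\rfloor)$ lies in any given neighborhood of the solution at time $T$, except with probability $O(e^{-c/\beta})$. Its components are at least $e^{-2T}$ times their initial values.

Let $b^*$ attain the minimum $d$. It now suffices to find, for each $\varepsilon>0$, a neighborhood of $z^*$ such that, uniformly over positive starting states in it and for small $\beta$,

$$p_{b^*}e^{-(d+\varepsilon)/h}\le F\le e^{-(d-\varepsilon)/h}. \tag{A2}$$

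**One step.** The norm dual to $\|\cdot\|_z$ is given by
$$|f|_z^2=\sum_l\bar u_l\min_{r\in\mathbb R}\sum_{i\in S_l}z_i(f_i-r)^2.$$
From (1),
$$\Delta z_l=\beta R_l1\{a_l\in S_l\}(e_{a_l}-z_l)/x_l'.$$
On $S$ the reward probabilities are the constants $\bar u_l$. Hence, for $m\le1/2$ and bounded $f$,

$$|\Delta z|\le C\beta,\qquad E\Delta z=O(\beta m),\qquad E\langle f,\Delta z\rangle^2=\beta^2\{|f|_z^2+O(m)\}. \tag{A3}$$

Also $E|\Delta p_b|\le2\beta p_b$. Expanding the exponential and using (9), we obtain, uniformly in $p_b>0$,

$$E\Bigl[\frac{p_b'}{p_b}e^{\langle f,\Delta z\rangle/h}\Bigr]=1+\beta\{\tfrac12|f|_z^2-g_b(z)\}+O(hm+h^3). \tag{A4}$$

**Upper bound.** We first construct $\eta,\eta'>0$ and smooth functions $\phi_b$ on $\Sigma$ such that

$$\phi_b(z^*)>d-\tfrac\varepsilon2,\qquad \phi_b\le0\ \text{ if }g_b\le\eta,\qquad \tfrac12|\nabla\phi_b|_z^2\le g_b-\eta'\ \text{ if }g_b\ge\eta. \tag{A5}$$

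If $g_b$ has no zero, take $\phi_b=d$ and require $\eta'\le\eta<\min g_b$.

Otherwise, the triangle inequality shows that $d_b$ is locally Lipschitz on $\Sigma^\circ$, with $|\nabla d_b|_z^2\le2g_b$ almost everywhere. Let $\psi$ be a mollification of $z\mapsto d_b((1-q)z+qz^*)$. Choose its radius so small that $\psi(z)$ involves only values of $d_b$ at points $\bar z\in\Sigma^\circ$ with $\bar z\ge(1-q)z$ componentwise. At such points $(1-q)|f|_z^2\le|f|_{\bar z}^2$. As $q\to0$, uniformly on $\Sigma$,
$$\tfrac12|\nabla\psi|_z^2\le g_b+o(1),\qquad \psi\le C\operatorname{dist}(z,\{g_b=0\})^{1/2}+o(1),$$
and $\psi(z^*)\to d_b(z^*)$. Put $\phi_b=(1-r)\psi-r$. Choosing first $r$, then $\eta$, then $q$ small gives (A5) with $\eta'=r\eta/2$.

Let $\tau_b$ be the first time at which $g_b(z)\le\eta$. Let $\zeta$ be the first instant $t$ at which some outside $b$ with $\tau_b\le t$ is chosen. Put $c_0=\frac12\min(\eta/2,\mu)$ and
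$$J(t)=m(t)+c_0\beta\sum_{t'<t}m(t').$$
Let $\nu$ be the first time at which $J>\varepsilon_1$, where $\varepsilon_1\le\min(\eta/4,1/2)$. Assume $m(0)\le\varepsilon_1/2$.

Let $\Delta^\circ m$ be $\Delta m$ with the gains $\beta R_l1\{a_l=b\}$ omitted for all $b$ with $\tau_b\le t$. It equals $\Delta m$ for $t<\zeta$. Before $\nu$, (9) and the argument for (10) give
$$E\Delta^\circ m\le-2c_0\beta m,\qquad E(\Delta^\circ m)^2\le C\beta^2m,\qquad|\Delta^\circ m|\le C\beta.$$
For a small constant $c$, the process $e^{cJ(t)/\beta}1\{\zeta\ge t\}$ stopped at $\nu$ is therefore a supermartingale. Hence
$$\Pr(\nu\le\zeta,\ \nu<\infty)\le e^{-c\varepsilon_1/(2\beta)}.$$

Failure implies $\nu<\infty$. By Lemma 1, the probability that $b$ is ever chosen from a given state is at most $p_b/(\mu\beta)$. Consequently
$$F\le e^{-c\varepsilon_1/(2\beta)}+\frac1{\mu\beta}\sum_b\mathbf E[p_b(\tau_b);\ \tau_b<\nu].$$

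Apply (A4) with $f=-\nabla\phi_b(z)$; the Taylor remainder contributes $O(h^3)$. By (A5), for small $\beta$ and a constant $C$ independent of $\varepsilon_1$,
$$p_b(t)\exp\Bigl\{-\frac1h\Bigl(\phi_b(z(t))+C\beta\sum_{t'<t}m(t')\Bigr)\Bigr\}$$
is a supermartingale up to $\tau_b\wedge\nu$. Therefore
$$\mathbf E[p_b(\tau_b);\ \tau_b<\nu]\le\exp\{-(\phi_b(z(0))-C\varepsilon_1/c_0)/h\}.$$
Taking $\varepsilon_1$ and then the neighborhood small proves the upper bound in (A2).

**Lower bound.** Write $b=b^*$ and fix $\varepsilon_2\in(0,1/2)$. Take a nearly minimizing path in (17), and let $B$ be the support of its endpoint. Since $g_b$ is multilinear and nonnegative, it vanishes on the box $B$.

Cut the path shortly before its end, parametrize it with speed $\sqrt{2g_b}$, and smooth it. This gives a smooth $\gamma:[0,T]\to\Sigma^\circ$ with
$$\gamma(0)=z^*,\qquad L_B(\gamma(T))<\varepsilon_2^2,\qquad\int_0^T\{\tfrac12\|\dot\gamma\|_\gamma^2+g_b(\gamma)\}\,dt\le d+\varepsilon_2.$$
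Put $f_i=\dot\gamma_i/(\bar u_l\gamma_i)$ for $i\in S_l$. Then $|f|_\gamma^2=\langle f,\dot\gamma\rangle=\|\dot\gamma\|_\gamma^2$.

Let $n=\lfloor T/h^3\rfloor$. Define a law $\widehat{\Pr}$ by weighting step $t<n$ with
$$\frac{p_b'}{p_b}\,e^{\langle f(th^3),\Delta z\rangle/h}\big/\mathcal Z_t,$$
where $\mathcal Z_t$ is the normalizing conditional expectation, estimated in (A4).

For a new small $\eta$, let $\nu$ be the first time at which $m>\eta$ or $|z(t)-\gamma(th^3)|>\eta$. Before $\nu$, all outside losses are bounded below by a positive constant. From (9), (A3) and $E|\Delta p_b|\le2\beta p_b$, we get
$$\hat E\Delta m\le-c\beta m+C\beta^2,\qquad \hat E\Delta z_i=h^3\bar u_lz_i\Bigl(f_i-\sum_{j\in S_l}z_jf_j\Bigr)+O(\beta m+\beta^2).$$
The first estimate gives
$$\hat{\mathbf E}\Bigl[m(\nu\wedge n)+c\beta\sum_{t<\nu\wedge n}m(t)\Bigr]\le m(0)+Ch.$$
In the second, the leading term is Lipschitz in $z$ and equals $h^3\dot\gamma_i$ at $z=\gamma$. The martingale part of $z$ has variance $O(n\beta^2)=O(h)$. The inequalities of Doob and Gronwall give
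$$\hat{\mathbf E}\max_{t\le\nu\wedge n}|z(t)-\gamma(th^3)|\le C\bigl(|P(0)-z^*|+\sqrt h\bigr).$$
So, for a small neighborhood and small $\beta$, the event $\mathcal A=\{\nu>n,\ \beta\sum_{t<n}m(t)\le\eta\}$ satisfies $\widehat{\Pr}(\mathcal A)\ge1/2$.

On $\mathcal A$, summation by parts and (A4) give
$$\sum_{t<n}\langle f,\Delta z\rangle=\int_0^T\|\dot\gamma\|_\gamma^2\,dt+O(\eta)+o(1),$$
$$h\sum_{t<n}\log\mathcal Z_t=\int_0^T\{\tfrac12\|\dot\gamma\|_\gamma^2-g_b(\gamma)\}\,dt+O(\eta)+o(1).$$
The factors $p_b'/p_b$ telescope. Undoing the change of law therefore yields
$$\mathbf E[p_b(n);\mathcal A]=p_b(0)\,\hat{\mathbf E}\Bigl[\prod_{t<n}\mathcal Z_te^{-\langle f,\Delta z\rangle/h};\mathcal A\Bigr]\ge\tfrac12p_b(0)\,e^{-(d+\varepsilon_2+O(\eta)+o(1))/h}.$$

For small $\eta$ and $\beta$, we have $L_B(n)\le4\varepsilon_2^2$ on $\mathcal A$. By Lemma 4 with $\ell_0=1$, the failure probability from $P(n)$ is at least $p_b(n)e^{-(C\varepsilon_2+o(1))/h}$, where $C$ does not depend on $\varepsilon_2$. Choosing $\varepsilon_2$ and then $\eta$ small proves the lower bound in (A2). Q.E.D.
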